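# Sharp accuracy orders in fully distributed periodic event-triggered output regulation of linear multi-agent systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic event-triggered (PET) cooperative output regulation is studied for linear followers with known models and solvable regulator equations. The leader is neutrally stable, the digraph is fixed and rooted at the leader, and messages are exact and undelayed. All channels have unrelated clocks, and no global information is used. A stabilizing regulator exists exactly when sampling preserves detectability and, if the input is held, stabilizability. With a held input, our controller attains the least mean-square error possible on the actuator clock. Its ultimate error is $O(T^\alpha)$ in the actuator period $T$, where $\alpha$ is an algebraic index, and this order is optimal. If only the average update rate $f$ is limited, clustered updates give $O(f^{-\beta})$ for a second index $\beta\ge\alpha$. This order is optimal under a non-resonance condition. For generic strictly proper followers with $n$ states, $2\le m<n$ inputs and a scalar error that constant inputs cannot regulate, $\alpha\le m+1$ whereas $\beta\ge n+1$. This gain requires a fast actuator clock and large signals, and we prove that both are unavoidable.

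## 1. Introduction

Cooperative output regulation asks a group of followers to track references and reject disturbances generated by a leader that few of them can observe. The standard solution combines a distributed observer with local regulators (Su & Huang, 2012). The observer can also estimate the system matrix of the leader (Cai, Lewis, Hu, & Huang, 2017).

PET control saves communication by testing a transmission rule at sampling instants only. Zheng, Shi, Agarwal, and Lim (2020) applied it between agents, from sensor to controller, and from controller to actuator. Their Theorems 1–3 give a convergent observer, exact regulation under continuous actuation, and practical regulation under a held input. They assume a common communication clock, a bound linking its period to the gains and the graph, and small local periods. Their error bound for a held input is at best of first order in the period. They left fully distributed design with asynchronous sampling as future work.

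Asynchronous PET observers were later given by Zheng, Shi, and Zhang (2023) and by Zheng, Ahn, Jiang, Yan, and Shi (2024). Wang, Shu, and Chen (2021) found all feasible periods for a synchronous observer that knows the leader matrix, and these periods depend on the graph. On the actuator side, intersample ripple is classically removed by a continuous-time internal model (Franklin & Emami-Naeini, 1986; Yamamoto, 1994). With a zero-order hold, Liu and Huang (2020) and Wang, Marconi, and Kellett (2021) obtain practical regulation. The latter allow almost any sensor period and small model errors, and bound the error by a multiple of the square root of the hold period. Event-based and periodic updates have also been compared for quadratic costs (Åström & Bernhardsson, 2002; Nishida & Okano, 2026). *We know of no earlier result that gives the best order of accuracy for general multivariable followers, either for a given period or for a given update rate.*

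Three difficulties arise: 1) the followers may be nonsquare or nonminimum phase; 2) a lower bound must cover all triggering rules, including those with very close updates; 3) the best steady state may depend discontinuously on the leader matrix, which is only estimated.

Under the standing assumptions of Zheng et al. (2020), the contributions are as follows.

- Their conditions on the clocks are replaced by necessary and sufficient local conditions, and the design is fully distributed (Theorems 1–3).
- With a held input, the controller is mean-square optimal for every feasible period $T$. Its ultimate error has the optimal order $T^\alpha$ as $T\to0$ (Theorem 3).
- With update rate $f$ and a suitably fast clock, the order $f^{-\beta}$ is attained. Under a non-resonance condition, no triggering rule improves it (Theorem 4).
- The gap $\beta-\alpha$ can be arbitrarily large, even with two inputs and one output (Proposition 1 and Section 4).

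Theorems 1 and 2 use familiar tools, and the main novelty is in Theorems 3 and 4. Section 2 states the problem, Section 3 gives the results, Section 4 treats two examples, and Section 5 concludes.

*Notations.* $\mathrm{col}$ stacks its arguments, $\sigma(M)$ is the spectrum, and $M^+$ is the pseudoinverse. A signal *decays* if it is $O(e^{-\kappa t})$ for some $\kappa>0$. The letter $c$ denotes positive constants that may change from line to line. Real maps and subspaces are complexified when needed.

## 2. Problem formulation and preliminaries

### 2.1. Problem formulation

The leader and the followers $i=1,\dots,N$ obey
$$\dot v=Sv,\tag{1}$$
$$\dot x_i=A_ix_i+B_iu_i+E_iv,\quad e_i=C_ix_i+D_iu_i+F_iv,\quad y_{mi}=C_{mi}x_i+D_{mi}u_i+F_{mi}v.\tag{2}$$
The leader is agent $0$. Put $a_{ij}=1$ if follower $i$ receives from agent $j\ne i$, and $a_{ij}=0$ otherwise. Each follower knows its own matrices in (2), but not $S$, $v$, $N$ or the graph.

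As in Zheng et al. (2020), PETM-A, PETM-B and PETM-C denote the mechanisms of the inter-agent, sensor and actuator channels. Here they act on separate clocks
$$\Omega_i^J=\{t_i^J+kT_i^J:k=0,1,\dots\},\qquad J\in\{A,B,C\},$$
with arbitrary positive offsets and periods. Messages are exact and undelayed, and signals are right-continuous.

**Problem 1.** Find a deterministic causal PET control law such that, for all initial conditions:

1. the closed-loop signals are bounded;
2. $x_i(t)\to0$ whenever $v(0)=0$;
3. the ultimate error $\Lambda_i=\limsup_{t\to\infty}\|e_i(t)\|$ is zero or as small as possible.

A law satisfying 1) and 2) is *admissible*. Requirement 2), the usual stability requirement, is added to the formulation of Zheng et al. (2020).

A *held input* is a piecewise constant $u_i$, with finitely many jumps on bounded intervals, for which $x_i$ and $u_i$ are bounded. Its *update rate* is $\limsup_{t\to\infty}t^{-1}\#\{\text{jumps in }[0,t]\}$. Our lower bounds cover all held inputs, even those computed with full knowledge of the system.

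### 2.2. Preliminaries

Assumptions 1–3 are in force throughout.

*1) Graph and leader*

**Assumption 1.** Every follower is reachable from the leader by a directed path.

**Assumption 2.** $S$ is diagonalizable over $\mathbb C$, with eigenvalues on the imaginary axis.

Thus $e^{St}$ is bounded on $\mathbb R$. We write $v(0)=\sum_{\lambda\in\sigma(S)}v_\lambda$, where $Sv_\lambda=\lambda v_\lambda$.

*2) Followers*

When one follower is considered, we drop $i$ and let $n,m,p$ be the dimensions of $x,u,e$.

**Assumption 3.** For each follower, $(A,B)$ is stabilizable, $(C_m,A)$ is detectable, and some $(X,U)$ satisfies
$$XS=AX+BU+E,\qquad 0=CX+DU+F.\tag{3}$$

Put $\Gamma_h=\int_0^he^{As}ds\,B$. For all $h>0$ outside a discrete set, and in particular for all small $h$, the pair $(e^{Ah},\Gamma_h)$ is stabilizable and $(C_m,e^{Ah})$ is detectable (Chen & Francis, 1995).

Let $\xi=\mathrm{col}(x,u)$, $\zeta=\mathrm{col}(\xi,v)$, $\bar C=[C\ D]$, $\mathcal C=[\bar C\ F]$, and
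$$\bar A=\begin{bmatrix}A&B\\0&0\end{bmatrix},\quad \bar B=\begin{bmatrix}0\\I\end{bmatrix},\quad \bar E=\begin{bmatrix}E\\0\end{bmatrix},\quad \mathcal A=\begin{bmatrix}\bar A&\bar E\\0&S\end{bmatrix}.$$
While the input is constant,
$$\dot\zeta=\mathcal A\zeta,\qquad e=\mathcal C\zeta,\tag{4}$$
and the jumps of $\xi$ lie in $\mathrm{im}\,\bar B$. Put $O_r=\mathrm{col}(\mathcal C,\mathcal C\mathcal A,\dots,\mathcal C\mathcal A^{r-1})$.

For a subspace $\mathcal Y\supseteq\mathrm{im}\,\bar B$, let $\mathrm{ind}(\mathcal Y)$ be the supremum of the integers $r$ for which some real matrix $\Pi$ satisfies
$$O_r\,\mathrm{col}(\Pi,I)=0,\qquad \mathrm{im}\,\nu\subseteq\mathcal Y,\qquad\text{where }\nu=\Pi S-\bar A\Pi-\bar E.\tag{5}$$
It suffices to solve (5) on each vector of an eigenbasis of $S$, because one can then assemble a complex solution and take its real part. Since $\mathcal A\,\mathrm{col}(\Pi,I)=\mathrm{col}(\Pi,I)S-\mathrm{col}(\nu,0)$, the first condition in (5) is equivalent to
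$$\bar C\Pi+F=0,\qquad \bar C\bar A^j\nu=0\quad(0\le j\le r-2).\tag{6}$$
By the Cayley–Hamilton theorem for $A$, the matrix $\bar A^{n+1}$ is a combination of $\bar A,\dots,\bar A^n$. Hence either the index is at most $n+1$, or one $\Pi$ works for all $r$.

Next define
$$\mathcal J_0=\mathrm{im}\,\bar B\cap\ker\bar C,\qquad \mathcal J_{k+1}=\mathcal J_0+\bar A(\mathcal J_k\cap\ker\bar C\bar A).\tag{7}$$
These subspaces increase and lie in $\ker\bar C\cap(\mathcal J_0+\mathrm{im}\,\bar A)$, so they stop growing by $k=n$. With $\mathcal J=\mathcal J_n$, the two indices are
$$\alpha=\mathrm{ind}(\mathrm{im}\,\bar B),\qquad \beta=\mathrm{ind}(\mathrm{im}\,\bar B+\mathcal J).\tag{8}$$

**Remark 1.** Let $M_0=D$ and $M_j=CA^{j-1}B$. By (6), $\alpha$ is the supremum of the $r$ for which (3) has a solution with $M_jUS=0$ for $0\le j\le r-2$. In particular, $1\le\alpha\le\beta$. Recursion (7) is a variant of the algorithms for almost controllability and strongly reachable subspaces (Willems, 1981; Hautus & Silverman, 1983).

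*3) Useful inequalities*

The first lemma gives standard inequalities of Markov and Remez type.

**Lemma 1.** Fix any pair $(\mathcal C,\mathcal A)$, with unobservable subspace $\mathcal N$, and any $j\ge0$. There is $c$ such that all solutions of (4) satisfy:

1. $\sup_I\|e^{(j)}\|\le c\,\delta^{-j}\big(\delta^{-1}\int_I\|e\|^2\big)^{1/2}$ on every interval $I$ of length $\delta\le1$;
2. $\mathrm{dist}(\zeta(0),\mathcal N)\le c\sup_{\mathcal M}\|e\|$ for every measurable $\mathcal M\subseteq[0,1]$ of measure at least $1/2$.

*Proof.* 1) Rescale $I$ to $[0,1]$. Each component of $e$ then solves the scalar equation with the characteristic polynomial of $\delta\mathcal A$. The fundamental solutions normalized at $0$, and their derivatives, depend continuously on $\delta\in[0,1]$. Their Gram matrix is therefore uniformly positive definite. So the $L^2$ norm bounds the coefficients in this basis, and hence the derivatives.

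2) Otherwise there are unit vectors $\zeta_k(0)\perp\mathcal N$ and sets $\mathcal M_k$ with $\sup_{\mathcal M_k}\|e_k\|\to0$. Pass to a convergent subsequence. The limiting output is analytic and vanishes on $\limsup_k\mathcal M_k$, which has positive measure. The limiting unit vector thus lies in $\mathcal N$, a contradiction. ∎

**Lemma 2.** Suppose $\hat M(t)-M$ and $\hat b(t)-b$ decay. Obtain $M_t$ from $\hat M(t)$ by setting to zero the singular values below $1/(1+t)$. Then $M_t^+\hat b(t)-M^+b$ is locally bounded and decays.

*Proof.* We have $\|M_t^+\|\le1+t$. The singular values of $\hat M(t)$ and $M$ differ by at most $\|\hat M(t)-M\|$. So eventually $M_t$ has the rank of $M$, the norm $\|M_t^+\|$ is bounded, and $\|M_t-M\|\le2\|\hat M(t)-M\|$. For equal ranks, $\|M_t^+-M^+\|\le3\|M_t^+\|\|M^+\|\|M_t-M\|$ (Wedin, 1973). ∎

## 3. Main results

Follower $i$ uses a threshold $\epsilon_i(t)=\iota_ie^{-\gamma_it}$ with arbitrary $\iota_i,\gamma_i>0$. These constants may differ between channels.

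### 3.1. PET distributed observer

Let $(\hat S_0,\hat v_0)=(S,v)$ and $w_{ij}=a_{ij}/\sum_{l=0}^Na_{il}$. Between its events, follower $i$ runs
$$\dot{\hat S}_i=0,\qquad \dot{\hat v}_i=\hat S_i\hat v_i.\tag{9}$$
At each $t\in\Omega_i^A$ it computes
$$(S_i^a,v_i^a)=\sum_{j=0}^Nw_{ij}\big(\hat S_j(t^-),\hat v_j(t^-)\big).\tag{10}$$
PETM-A resets $(\hat S_i,\hat v_i)$ to $(S_i^a,v_i^a)$, and broadcasts this pair, if
$$\|S_i^a-\hat S_i(t^-)\|+\|v_i^a-\hat v_i(t^-)\|>\epsilon_i(t).\tag{11}$$
Every agent, including the leader, also broadcasts at its first sampling instant. Until then, its receivers use zero for its data. Afterwards they reproduce $\hat v_j$ from the last message by (9).

**Theorem 1.** For all periods $T_i^A>0$, all offsets and all initial conditions, $\hat S_i-S$ and $\hat v_i-v$ decay.

*Proof.* See Appendix A.

**Remark 2.** The observer has no gain to tune. Its analysis uses the weighted maximum norm from the theory of asynchronous iterations (Bertsekas & Tsitsiklis, 1989). The followers interact only through this observer, so they can now be treated one at a time.

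### 3.2. PET control law without PETM-C

Let $\psi=y_m-\Psi\hat v$ for any matrix $\Psi$. The choice $\Psi=0$ needs no leader data at the sensor. Let $\bar\psi$ be the value last sent, initially zero. At $t\in\Omega^B$, PETM-B sends $\psi(t^-)$ if
$$\|\psi(t^-)-\bar\psi\|>\epsilon(t).\tag{12}$$
The state observer is
$$\begin{aligned}\dot{\hat x}&=A\hat x+Bu+E\hat v,&&t\notin\Omega^B,\\ \hat x(t)&=\hat x(t^-)+L\big[(C_m\hat x+D_mu+(F_m-\Psi)\hat v)(t^-)-\bar\psi(t)\big],&&t\in\Omega^B,\end{aligned}\tag{13}$$
where $e^{AT^B}(I+LC_m)$ is Schur. Such an $L$ exists when $(C_m,e^{AT^B})$ is detectable.

Write (3) in vector form, replace $S$ by $\hat S(t)$, and let $(\hat X,\hat U)$ be the estimate from Lemma 2. With $A+BK$ Hurwitz, set
$$u=\hat U\hat v+K(\hat x-\hat X\hat v).\tag{14}$$

**Theorem 2.** Under continuous actuation, an admissible law exists if and only if $(C_{mi},e^{A_iT_i^B})$ is detectable for every $i$. In that case (9)–(14) is admissible and every $e_i$ decays.

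*Proof.* See Appendix B.

### 3.3. PET control law with PETM-C

Write $T=T^C$. A *pattern* $\Theta$ is a list $0=\theta_0<\dots<\theta_\ell=h$ of multiples of $T$. It is repeated on frames starting at $s_k=t^C+kh$. The *uniform* pattern has $\ell=1$ and $h=T$.

Consider one frame with $v(0)=w$ and $u=u_l$ on $[\theta_l,\theta_{l+1})$. With $q=\mathrm{col}(x(0),u_0,\dots,u_{\ell-1})$, variation of constants gives
$$x(0)=G_0q,\qquad x(h)=Gq+G_Sw,\qquad e(s)=H(s)q+H_S(s)w.\tag{15}$$
Only $G_S$ and $H_S$ depend on $S$, and they do so smoothly. Define
$$\langle g_1,g_2\rangle=\sum_{l=0}^{\ell-1}\frac1{\theta_{l+1}-\theta_l}\int_{\theta_l}^{\theta_{l+1}}g_1^*g_2\,ds,\qquad \|g\|_\Theta^2=\langle g,g\rangle.$$
Every hold interval has the same weight, however short it is. We replace (3) by the following linear equations in $\chi=\mathrm{col}(X_\Theta,U_0,\dots,U_{\ell-1})$ and a multiplier $Y$:
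$$G\chi+G_S=G_0\chi e^{Sh},\qquad \langle H,H\chi+H_S\rangle+G^{\mathrm T}Y=G_0^{\mathrm T}Ye^{-Sh}.\tag{16}$$

At $s_k$ the follower estimates a solution by Lemma 2, using $\hat S(s_k)$ for $S$. With $e^{Ah}+\Gamma_hK_h$ Schur, it sets
$$\omega(t)=\hat U_l\hat v(s_k)+K_h\big(\hat x(s_k)-\hat X_\Theta\hat v(s_k)\big),\qquad t-s_k\in[\theta_l,\theta_{l+1}).\tag{17}$$
The actuator holds its value, initially zero. At $t\in\Omega^C$, PETM-C sets $u(t)=\omega(t)$ if
$$\|\omega(t)-u(t^-)\|>\epsilon(t).\tag{18}$$
We call (9)–(13) with (16)–(18) the *held law*. It uses neither $\alpha$ nor $\beta$. Below, the constants and seminorms depend only on $S$ and the matrices of the follower.

**Theorem 3.** With PETM-C, an admissible law exists if and only if, for every follower, $(C_m,e^{AT^B})$ is detectable and $(e^{AT},\Gamma_T)$ is stabilizable. In that case the held law with the uniform pattern is admissible, and the following statements hold.

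1. Its mean-square error $\lim_{t\to\infty}t^{-1}\int_0^t\|e\|^2$ exists. For the same $v(0)$, no held input that jumps only on $\Omega^C$ has a smaller lower limit.
2. Let $\alpha<\infty$. There are $c,T_0>0$ such that this law gives
$$\Lambda\le c\,T^\alpha\|v(0)\|\qquad(T\le T_0).$$
Conversely, there is a nonzero seminorm $d_1$ such that, for $T\le1$, every held input with jumps at least $T$ apart has
$$\Lambda\ge T^\alpha d_1(v(0)).$$
3. Let $\alpha=\infty$. Then $e$ decays under this law, provided that $T(\mu-\lambda)\notin2\pi\mathrm i\,\mathbb Z\setminus\{0\}$ for all $\mu\in\sigma(\bar A)$ and $\lambda\in\sigma(S)$.

*Proof.* See Appendices C and D.

**Remark 3.** The lower bound is positive for every $v(0)$ outside a proper subspace. Hence held inputs with a positive minimum inter-event time can regulate all leader motions exactly if and only if $\alpha=\infty$. This includes the constant leader treated by Zheng et al. (2020).

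A PET mechanism can transmit much less often than its clock ticks, so we next limit only the update rate. Put $\mathcal S=\mathcal J+\bar A\mathcal J$. The following non-resonance condition is used only in Theorem 4, part 2).

**Assumption 4.** For each nonzero $\lambda\in\sigma(S)$, the conditions $\bar C\xi=0$ and $(\bar A-\lambda I)\xi\in\mathcal S$ imply $\xi\in\mathcal S$.

**Theorem 4.** Let $(C_m,e^{AT^B})$ be detectable. There are $c,c'>0$ and $f_0>1$ with the following properties.

1. Let $f\ge f_0$ and $0<\delta\le f^{-(n+1)}$. There are a period $T$ and a pattern, depending only on $A,B,C,D,f,\delta$, for which the held law is admissible, has update rate at most $f$, and gives
$$\Lambda\le c\,f^{-\beta}\|v(0)\|\ \text{ if }\beta<\infty,\qquad \Lambda\le c\,\delta\|v(0)\|\ \text{ if }\beta=\infty.$$
2. Let $\beta<\infty$ and let Assumption 4 hold. There is a nonzero seminorm $d_2$ such that, for $f\ge1$, every held input with update rate at most $f$ has
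$$\Lambda\ge f^{-\beta}d_2(v(0)).$$
3. Let $\alpha<\infty$, $f\ge1$ and $R>0$. Every held input with update rate at most $f$ and $\limsup_{t\to\infty}\|\zeta(t)\|\le R$ has
$$\Lambda\ge c'\,d_1(v(0))^{\alpha+1}(Rf)^{-\alpha}.$$

*Proof.* See Appendix E.

**Proposition 1.**

1. For fixed $(A,B,C,D)$, the implication in Assumption 4 fails for at most $n+m$ values of $\lambda$. If $D=0$, it holds whenever
$$\mathrm{rank}\begin{bmatrix}A-\lambda I&B\\C&0\end{bmatrix}=n+p.\tag{19}$$
2. Let $D=0$ and $p=1$. If $(C,A)$ is observable and (19) holds for all $\lambda\in\mathbb C$, then $\beta\ge n+1$.
3. Let $p=1$. If $\mathrm{col}(M_1,\dots,M_m)$ is invertible and no solution of (3) has $US=0$, then $\alpha\le m+1$.

*Proof.* See Appendix F.

**Remark 4.** For $2\le m<n$, the conditions on $(A,B,C)$ in parts 2) and 3) are generic; see Davison and Wang (1974) for the absence of zeros. So $\beta>\alpha$ is typical of these followers. When $\alpha<\beta<\infty$, the gain has a price. For $d_1(v(0))>0$, an error $O(f^{-\beta})$ forces $T=O(f^{-\beta/\alpha})$ by Theorem 3. It also forces $R\ge cf^{\beta/\alpha-1}$ by Theorem 4.

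## 4. Examples

Both examples are worked out analytically.

### 4.1. Single-input followers

The followers simulated by Zheng et al. (2020) have relative degree two and track a sinusoid. Here $M_0=M_1=0$, $M_2=1$ and $US\ne0$, so $\alpha=3$. Theorem 3 replaces their first-order bound by $O(T^3)$ and shows that the cubic order cannot be improved.

### 4.2. Two-input followers

For $n\ge3$, take
$$\dot x_1=x_2+u_1,\quad \dot x_2=x_3+u_2,\quad \dot x_j=x_{j+1}\ (3\le j<n),\quad \dot x_n=u_2,$$
where subscripts now denote components. Let $y_m=x_1$, $e=x_1-v_1$ and $S=\begin{bmatrix}0&2\\-2&0\end{bmatrix}$.

A left null vector $(y,a)$ of the matrix in (19) satisfies $y_1=a=0$, $y_2+y_n=0$ and $y_{j-1}=\lambda y_j$ for $j\ge2$. It therefore vanishes for every $\lambda$. So Assumption 4 holds and $\beta\ge n+1$. Since $\mathcal C\mathcal A^{n+1}=[0\ \ FS^{n+1}]$ and $FS^{n+1}\ne0$, we get $\beta=n+1$.

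Next, $M_1=[1\ 0]$ and $M_2=[0\ 1]$. A solution of (3) with $US=0$ would have $U=0$ and $X=0$, which is impossible. Thus $\alpha\le3$. The second input alone solves (3), because its transfer function $s^{-2}+s^{-n}$ is nonzero at $\pm2\mathrm i$. Hence $\alpha=3$.

With $f$ updates per unit time, the best error therefore has order $f^{-3}$ for equally spaced updates and $f^{-(n+1)}$ for PET updates. For $n=3$ the mechanism is a short pulse in $u_2$ that resets $x_3$, followed by a step in $u_1$ that cancels its effect on $\dot x_1$.

## 5. Conclusions

PET output regulation needs neither global information nor synchronized or small sampling periods. With held inputs, the best order of accuracy is set by $\alpha$ for a given period and, under non-resonance, by $\beta$ for a given update rate. These results assume exact models and noise-free messages. Robustness of the clustered updates, and the rate lower bound without Assumption 4, remain open.

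## Appendix A. Proof of Theorem 1

*Step 1. A contraction.* Let $\mathcal W=[w_{ij}]_{i,j\ge1}$. Assumption 1 gives $\|\mathcal W^N\|_\infty<1$. So $\varrho=\sum_{k\ge0}\mathcal W^k\mathbf 1$ is finite and positive, and $\mathcal W\varrho=\varrho-\mathbf 1\le\vartheta\varrho$ for some $\vartheta\in(0,1)$.

Put $\bar T=\max_iT_i^A$. Suppose a locally bounded $V\ge0$ satisfies, for large $t$ and some $\gamma>0$,
$$V(t)\le\vartheta'\sup_{[t-\bar T,t]}V+ce^{-\gamma t},\qquad 0<\vartheta'<1.\tag{A.1}$$
Choose $\kappa\in(0,\gamma]$ with $\vartheta'e^{\kappa\bar T}<1$. Then $\bar V(t)=\sup_{s\le t}e^{\kappa s}V(s)$ satisfies $\bar V\le\vartheta'e^{\kappa\bar T}\bar V+c$. Hence $V$ decays.

*Step 2. The matrix error.* The observer states are locally bounded, since bounded intervals contain finitely many events. For large $t$, let $t'$ be the last instant of $\Omega_i^A$ not after $t$. Whether or not (11) fires, $(\hat S_i(t'),\hat v_i(t'))$ is within $\epsilon_i(t')$ of (10). So $V=\max_i\|\hat S_i-S\|/\varrho_i$ satisfies (A.1) with $\vartheta'=\vartheta$.

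*Step 3. The state error.* The map $e^{St}$ is an isometry for the norm $\|y\|_*=\sup_{s\in\mathbb R}\|e^{Ss}y\|$. With $\tilde v_i=\hat v_i-v$,
$$\tilde v_i(t)=e^{S(t-t')}\tilde v_i(t')+\big(e^{\hat S_i(t')(t-t')}-e^{S(t-t')}\big)\big(\tilde v_i(t')+v(t')\big).$$
The difference of exponentials decays by Step 2, and $v$ is bounded. Thus $V=\max_i\|\tilde v_i\|_*/\varrho_i$ satisfies (A.1) with any $\vartheta'\in(\vartheta,1)$. ∎

## Appendix B. Proof of Theorem 2

*Step 1. Sufficiency.* Let $\tilde x=\hat x-x$. Between samples, $\dot{\tilde x}=A\tilde x+E\tilde v$. The bracket in (13) equals $(C_m\tilde x+F_m\tilde v+\psi)(t^-)-\bar\psi(t)$, and $\|\psi(t^-)-\bar\psi(t)\|\le\epsilon(t)$. So the values $\tilde x(t^-)$, $t\in\Omega^B$, obey a Schur recursion with decaying input. Hence $\tilde x$ decays, whatever input is applied.

By Lemma 2, $(\hat X,\hat U)$ tends exponentially to a solution $(X,U)$ of (3). With $\bar x=x-Xv$, we have $u=Uv+K\bar x+g$, where $g$ decays. Then $\dot{\bar x}=(A+BK)\bar x+Bg$ and $e=(C+DK)\bar x+Dg$. So $\bar x$ and $e$ decay, and the law is admissible.

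*Step 2. Necessity.* If detectability fails, there is a real $x_0$ such that $C_me^{At}x_0=0$ on $\Omega^B$ and $e^{At}x_0\not\to0$. Take $v(0)=0$ and two initial states of this follower that differ by $x_0$. They produce the same samples, and hence the same inputs. The two states cannot both tend to zero. ∎

## Appendix C. Properties of the held law

Let $z\in\sigma(e^{Sh})$ and $e^{Sh}w=zw$. A *cycle* for $(w,z)$ is a complex frame trajectory with $v(0)=w$ and $x(h)=zx(0)$, that is,
$$(G-zG_0)q+G_Sw=0.\tag{C.1}$$

**Lemma 3.** Let $(C_m,e^{AT^B})$ be detectable and $(e^{Ah},\Gamma_h)$ stabilizable. Then (16) has a real solution. Take the one of minimum Frobenius norm and put $\mathcal E=H\chi+H_S$.

1. Among all cycles for $(w,z)$, the choice $q=\chi w$ minimizes $\|e\|_\Theta$.
2. The held law is admissible and has update rate at most $\ell/h$. Moreover, $\sup_{0\le s<h}\|e(s_k+s)-\mathcal E(s)v(s_k)\|$ decays in $k$.

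*Proof.* 1) For equal inputs $u_l$, the map $G-zG_0$ reduces to $[e^{Ah}-zI\ \ \Gamma_h]$. This is onto by stabilizability, since $|z|=1$. So the constrained least-squares problem has a minimizer. A solution $q$ of (C.1) is a minimizer exactly when, for some $y$,
$$\langle H,Hq+H_Sw\rangle+(G-zG_0)^*y=0.\tag{C.2}$$
Since $e^{-Sh}w=\bar zw$, multiplying (16) by $w$ gives (C.1)–(C.2) with $q=\chi w$ and $y=Yw$. This proves the minimizing property. Solving on an eigenbasis and taking real parts proves solvability.

2) The signal $\omega$ changes only on $\Omega^C$, so (18) makes $u-\omega$ decay. Each interval on which $\omega$ is constant contains at most one transmission, which gives the rate.

Let $\bar x_k=x(s_k)-X_\Theta v(s_k)$. By Theorem 1, Appendix B and Lemma 2, the input on the $l$th interval of frame $k$ is $U_lv(s_k)+K_h\bar x_k$ plus a decaying term. The first equation in (16) then gives
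$$\bar x_{k+1}=(e^{Ah}+\Gamma_hK_h)\bar x_k+g_k,$$
with $g_k$ decaying. So $\bar x_k$ decays. The remaining claims follow by variation of constants over each frame. ∎

Suppose $h\le1$. Suppose also that every eigenpair $Sw=\lambda w$ admits a cycle for $(w,e^{\lambda h})$ with $\sup\|e\|\le\varepsilon\|w\|$. Lemma 3, together with Lemma 1 on each hold interval, gives
$$\Lambda\le\sum_\lambda\sup_s\|\mathcal E(s)v_\lambda\|\le c\sum_\lambda\|\mathcal Ev_\lambda\|_\Theta\le c\sqrt\ell\,\varepsilon\|v(0)\|,\tag{C.3}$$
where $c$ does not depend on the pattern.

## Appendix D. Proof of Theorem 3

*Step 1. Solvability.* Sufficiency follows from Lemma 3, and detectability is necessary as in Appendix B. If stabilizability fails, there is $y\ne0$ with $y^*e^{AT}=zy^*$, $y^*\Gamma_T=0$ and $|z|\ge1$. For $v=0$ we get $y^*x(s_k)=z^ky^*x(s_0)$, which violates requirement 2) for some initial state.

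*Step 2. Mean-square optimality.* Write $v(s_0)=\sum_zw_z$ along the eigenspaces of $e^{ST}$. Let a competing input have frame data $q_k$ and frame errors $e_k=Hq_k+H_Sv(s_k)$. Choose a sequence $k'\to\infty$ along which $\frac1{k'}\sum_{k<k'}\|e_k\|_\Theta^2$ tends to its lower limit $J$. Since $q_k$ is bounded, we may assume that all limits $q_z=\lim\frac1{k'}\sum_{k<k'}z^{-k}q_k$ exist.

Averaging $G_0q_{k+1}=Gq_k+G_Sv(s_k)$ against $z^{-k}$ shows that $q_z$ is a cycle for $(w_z,z)$. Its error $e_z$ is the same average of $e_k$. Expanding the nonnegative mean of $\|e_k-\sum_zz^ke_z\|_\Theta^2$ gives
$$J\ge\sum_z\|e_z\|_\Theta^2\ge\sum_z\|\mathcal Ew_z\|_\Theta^2.$$
By Lemma 3, the last sum is the mean-square error of the held law.

*Step 3. A comparison trajectory.* Let $\Pi$ satisfy (5) for some $r$ and $\mathcal Y$. For $Sw=\lambda w$, put $b=\nu w$ and $M=\bar A-\lambda I$. In terms of the Bernoulli polynomials $\mathsf B_j$,
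$$\varphi(y,\theta):=\frac1y-\frac{e^{y\theta}}{e^y-1}=-\sum_{j\ge1}\frac{\mathsf B_j(\theta)}{j!}y^{j-1}\qquad(|y|<2\pi).$$
The function $\varphi$ is holomorphic in $y$ outside $2\pi\mathrm i\,\mathbb Z\setminus\{0\}$. It satisfies $\partial_\theta\varphi=y\varphi-1$ and $\varphi(y,1)=\varphi(y,0)-1$. If $\sigma(hM)$ avoids the poles, define
$$\xi^\circ(s)=e^{\lambda s}\big(\Pi w+h\,\varphi(hM,s/h)\,b\big).$$
These two identities and $\lambda\Pi w-b=\bar A\Pi w+\bar Ew$ give
$$\dot\xi^\circ=\bar A\xi^\circ+\bar Ee^{\lambda s}w,\qquad e^{-\lambda h}\xi^\circ(h)=\xi^\circ(0)-hb.\tag{D.1}$$
By (6), the error is $e^\circ(s)=e^{\lambda s}h\,\bar C\varphi(hM,s/h)b$, and $\bar CM^jb=0$ for $j\le r-2$. So, for small $h$,
$$\sup_{[0,h]}\|e^\circ\|\le c\,h^r\|w\|.\tag{D.2}$$
If $\Pi$ works for all $r$, then $e^\circ=0$, because $\varphi(hM,\theta)$ is a polynomial in $M$.

For $\mathcal Y=\mathrm{im}\,\bar B$, the $x$-part of $b$ is zero, so $\xi^\circ$ is a cycle with constant input. Take $h=T$. If $\alpha<\infty$, then (C.3) gives the upper bound in 2). If $\alpha=\infty$, Lemma 3 gives $\mathcal E=0$, which proves 3).

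*Step 4. The lower bound.* Let $\alpha<\infty$. On the $\lambda$-eigenspace of $S$, define
$$d_\lambda(w)=\min\big\{\|O_{\alpha+1}\mathrm{col}(\xi,w)\|:(\lambda I-\bar A)\xi-\bar Ew\in\mathrm{im}\,\bar B\big\}.$$
The constraint is feasible by (3), and $d_\lambda$ is a seminorm. The seminorm $d(v(0))=\max_\lambda d_\lambda(v_\lambda)$ is nonzero. Otherwise every $d_\lambda$ would vanish, and the minimizers would solve (5) with $r=\alpha+1$.

For a held input, let $\xi_\lambda$ be a limit point of $t^{-1}\int_0^te^{-\lambda s}\xi(s)\,ds$. The same average of $v$ tends to $v_\lambda$. Integrating the equation for the bounded state $x$ by parts shows that $(\xi_\lambda,v_\lambda)$ satisfies the constraint. Hence
$$d(v(0))\le\limsup_{t\to\infty}\frac1t\int_0^t\|O_{\alpha+1}\zeta(s)\|\,ds.\tag{D.3}$$
Between jumps, $O_{\alpha+1}\zeta=\mathrm{col}(e,\dot e,\dots,e^{(\alpha)})$. If the jumps are at least $T$ apart, every late time lies in an interval of length $T$ on which $u$ is constant. Lemma 1 then bounds the right side of (D.3) by $cT^{-\alpha}\Lambda$. Take $d_1=d/c$. ∎

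## Appendix E. Proof of Theorem 4

*Step 1. Clusters of updates.* We claim that for every $k$ and $\delta\in(0,1)$ there are at most $2^k$ rational times $\theta\in[0,\delta]$, including $0$, and linear maps $J_\theta:\mathcal J_k\to\mathbb R^m$ with the following property. For $b\in\mathcal J_k$, the response $\Phi_b(s)=\sum_{\theta\le s}e^{\bar A(s-\theta)}\bar BJ_\theta b$ satisfies
$$\|\bar C(\Phi_b(s)-e^{\bar As}b)\|\le\delta\|b\|\ \text{ on }[0,1],\qquad \|\Phi_b(s)-e^{\bar As}b\|\le\delta\|b\|\ \text{ on }[\delta,1].\tag{E.1}$$
The point is that the number of updates does not depend on $\delta$.

For $k=0$, one jump at time $0$ is exact. For $b\in\mathcal J_{k+1}$, write $b=b_0+\bar Ab_1$, with $b_0\in\mathcal J_0$ and $b_1\in\mathcal J_k\cap\ker\bar C\bar A$ chosen linearly in $b$. For rational $\tau\in(0,\delta/2)$, consider ideal jumps $b_0+b_1/\tau$ at time $0$ and $-b_1/\tau$ at time $\tau$.

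- For $\tau\le s\le1$, their response is $e^{\bar As}\big(b_0+\tau^{-1}(I-e^{-\bar A\tau})b_1\big)=e^{\bar As}b+O(\tau\|b\|)$.
- For $s<\tau$, both their output and $\bar Ce^{\bar As}b$ are $O(\tau\|b\|)$, because $\bar Cb_0=\bar Cb_1=\bar C\bar Ab_1=0$.

Fix $\tau$ so that the resulting errors in (E.1) are at most $\delta\|b\|/2$. Both ideal jumps lie in $\mathcal J_k$ and have norm at most $c\|b\|/\tau$. Replace them by clusters of level $k$ starting at $0$ and $\tau$, with accuracy $\delta'\le\min\{\delta/2,\ \delta\tau/(4c)\}$. This proves the claim.

*Step 2. Proof of 1).* Choose a rational $h\in[2^n/f,\,2^{n+1}/f]$. For large $f_0$, this $h$ is small and $(e^{Ah},\Gamma_h)$ is stabilizable. Also $\delta<h$. Let the pattern consist of $h$ and the times of Step 1 for $k=n$, and let $T$ be a common divisor of these rational numbers. By Lemma 3, the law is admissible with update rate at most $2^n/h\le f$.

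If $\beta=1$, the constant-input cycle of Appendix D, Step 3, and (C.3) give the bound.

Otherwise take $\Pi$ attaining $\beta$. Then $\bar C\nu=0$ by (6), so $\mathrm{im}\,\nu\subseteq(\mathrm{im}\,\bar B+\mathcal J)\cap\ker\bar C=\mathcal J$. For $Sw=\lambda w$ and $b=\nu w$, put
$$\xi(s)=\xi^\circ(s)+h\big(\Phi_b(s)-e^{\bar As}b\big).$$
This is a frame trajectory of the pattern, since it obeys (4) between the pattern times and its jumps lie in $\mathrm{im}\,\bar B$. By (D.1), its $x(0)$ is the $x$-part of $e^{-\lambda h}\xi^\circ(h)$. So (E.1) gives
$$\|x(h)-e^{\lambda h}x(0)\|\le h\delta\|b\|,\qquad \sup\|e-e^\circ\|\le h\delta\|b\|.$$

As $h\to0$, the matrix $h^{-1}[e^{Ah}-e^{\lambda h}I\ \ \Gamma_h]$ tends to $[A-\lambda I\ \ B]$, which is onto. We can therefore cancel $x(h)-e^{\lambda h}x(0)$ by adding a trajectory with $v=0$, constant input and size at most $c\delta\|w\|$. The result is a cycle with
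$$\sup\|e\|\le\sup\|e^\circ\|+c\delta\|w\|.$$
If $\beta<\infty$, use (D.2), (C.3) and $\beta\le n+1$. If $\beta=\infty$, use $e^\circ=0$ and (C.3).

*Step 3. Coordinates that updates cannot move quickly.* By (7), $\mathcal S\cap\ker\bar C=\mathcal J$. Hence $\bar A(\mathcal S\cap\ker\bar C)\subseteq\mathcal S$. Let $P$ have full row rank and kernel $\mathcal S$; it may have no rows. Then $\ker P\cap\ker\bar C\subseteq\ker P\bar A$. Also $\ker\bar C\bar B\subseteq\ker P\bar B$, since $\mathcal J_0\subseteq\mathcal S$. So there are matrices $Z,L_0,L_1$ with
$$P\bar A=ZP+L_0\bar C,\qquad P\bar B=L_1\bar C\bar B.\tag{E.2}$$
With $\eta=P\xi$ and $Z_v=P\bar E-L_0F$, every held input gives
$$\dot\eta=Z\eta+Z_vv+L_0e\ \text{ between jumps},\qquad \Delta\eta=L_1\Delta e\ \text{ at jumps}.\tag{E.3}$$

Let $r=\beta+1\ge2$. Choose a matrix $Q$ with
$$\ker Q=\{\mathrm{col}(P\xi,v):O_r\,\mathrm{col}(\xi,v)=0\}.$$
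Then $\|Q\,\mathrm{col}(\eta,v)\|\le c\|O_r\zeta\|$. Let $\mathcal N$ be the unobservable subspace of the system
$$\dot\eta=Z\eta+Z_vv,\qquad \dot v=Sv\tag{E.4}$$
with output matrix $Q$. Its projection $\mathcal V$ on the $v$-coordinates is $S$-invariant.

*Step 4. The subspace $\mathcal V$ is proper.* Suppose it is not, and let $Sw=\lambda w$ with $\lambda\ne0$.

The subspace $\mathcal N_0=\{\eta:\mathrm{col}(\eta,0)\in\mathcal N\}$ is $Z$-invariant, and $Z-\lambda I$ is invertible on it. Indeed, let $\eta\in\mathcal N_0$ and $Z\eta=\lambda\eta$. Then $\eta=P\xi$ for some $\xi$ with $O_r\,\mathrm{col}(\xi,0)=0$. So $\bar C\xi=0$, and (E.2) gives $P(\bar A-\lambda I)\xi=0$. Assumption 4 yields $\eta=0$.

Choose $\mathrm{col}(\eta_1,w)\in\mathcal N$. By invariance, $(Z-\lambda I)\eta_1+Z_vw\in\mathcal N_0$. Subtracting a suitable element of $\mathcal N_0$ from $\eta_1$ gives $\eta$ with
$$\mathrm{col}(\eta,w)\in\mathcal N,\qquad (Z-\lambda I)\eta+Z_vw=0.$$
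Write $\eta=P\xi$ with $O_r\,\mathrm{col}(\xi,w)=0$, and put $b=(\lambda I-\bar A)\xi-\bar Ew$. From (E.2) and $\bar C\xi=-Fw$ we get $Pb=0$. Also $\bar Cb=\mathcal C(\lambda I-\mathcal A)\mathrm{col}(\xi,w)=0$, since $r\ge2$. Thus $b\in\mathcal J$.

For $\lambda=0$, take $\xi=\mathrm{col}(X,U)w$ from (3). Then $b=0$ and $O_r\,\mathrm{col}(\xi,w)=0$.

We have solved (5) on an eigenbasis with $r=\beta+1$ and $\mathcal Y=\mathrm{im}\,\bar B+\mathcal J$. This contradicts (8).

*Step 5. Proof of 2).* Fix $\varepsilon>\Lambda$. There are arbitrarily late windows $[t_0,t_0+1)$ with at most $2f$ jumps. Choose one on which $\|e\|\le\varepsilon$. The jumps divide it into at most $3f$ intervals, and those shorter than $1/(6f)$ have total length at most $1/2$. On the other intervals, Lemma 1, part 1), gives $\|O_r\zeta\|\le c\varepsilon f^\beta$.

Let $(\eta^\circ,v)$ solve (E.4) with $\eta^\circ(t_0)=\eta(t_0)$. Each jump of $e$ inside the window is at most $2\varepsilon$, so (E.3) gives $\|\eta-\eta^\circ\|\le c\varepsilon f$ there. Since $\beta\ge1$, we have $\|Q\,\mathrm{col}(\eta^\circ,v)\|\le c\varepsilon f^\beta$ on a set of measure at least $1/2$.

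Lemma 1, part 2), applied to (E.4), yields $\mathrm{dist}(v(t_0),\mathcal V)\le c\varepsilon f^\beta$. The matrices $e^{-St_0}$ are uniformly bounded and preserve $\mathcal V$, so the same bound holds for $v(0)$ with another $c$. Let $\varepsilon\downarrow\Lambda$ and take $d_2=\mathrm{dist}(\cdot,\mathcal V)/c$.

*Step 6. Proof of 3).* Let $0<\tau\le1$. Asymptotically, the hold intervals shorter than $\tau$ cover at most a fraction $f\tau$ of the time. Applying Lemma 1 on the others, (D.3) gives
$$d(v(0))\le c\,\tau^{-\alpha}\Lambda+\|O_{\alpha+1}\|Rf\tau.$$
If $d(v(0))=0$, there is nothing to prove. Otherwise choose $\tau=d(v(0))/(2\|O_{\alpha+1}\|Rf)$, which is at most $1/2$ by (D.3). The stated bound follows. ∎

## Appendix F. Proof of Proposition 1

1) The matrices in (E.2) depend only on $(A,B,C,D)$. The two conditions in Assumption 4 give $(Z-\lambda I)P\xi=0$, so the implication holds unless $\lambda\in\sigma(Z)$.

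Now let $D=0$, so that $\mathrm{im}\,\bar B\subseteq\mathcal S$. Under (19), for every $y$ there is $\xi$ with $\bar C\xi=0$ and $(\bar A-\lambda I)\xi-y\in\mathrm{im}\,\bar B$. Then $(Z-\lambda I)P\xi=Py$. So $Z-\lambda I$ is onto, and $\lambda\notin\sigma(Z)$.

2) By the preceding argument, $Z$ has no eigenvalues. Hence $\mathcal S$ is the whole space and $\mathcal J=\ker\bar C$.

The rows $\bar C\bar A^j$, $0\le j\le n$, are independent. To see this, let $\sum_ja_j\bar C\bar A^j=0$ and put $y=\sum_{j\ge1}a_jCA^{j-1}$. Then $yA+a_0C=0$ and $yB=0$. Condition (19) at $\lambda=0$ gives $y=0$ and $a_0=0$. Observability then gives $a_j=0$ for all $j$.

So $O_{n+1}\mathrm{col}(\Pi,I)=0$ is solvable. By (6), $\mathrm{im}\,\nu\subseteq\ker\bar C=\mathcal J$, and hence $\beta\ge n+1$.

3) If $\alpha\ge m+2$, Remark 1 gives a solution of (3) with $\mathrm{col}(M_1,\dots,M_m)US=0$. Then $US=0$, which is excluded. ∎
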